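# On the Optimal Cost of Binomial Group Testing with Three Tests per Specimen

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low prevalence $p$, the Sterrett scheme is $\sqrt2$ times cheaper than the modified Dorfman scheme, but it may use one specimen many times. We ask what can be achieved when each specimen suffices for only $r$ tests. Statuses are independent, tests are perfect, and no misclassification is allowed. For $r=2$, the modified Dorfman scheme is optimal. Our main result concerns $r=3$ and batches of size $N$. As $p\to0$ and $Np\to\infty$, the least expected number of tests per object over all adaptive schemes is $(c+o(1))p^{2/3}$, where $c$ is given by an explicit variational problem and $1.8497<c<1.8516$. For nested schemes, and for arbitrary schemes on batches with $Np\to0$, the best constant is $12^{1/3}\approx2.289$. In these two classes, we find the best constant for every fixed $r$.

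## 1 Introduction

Consider a batch of $N$ objects, each of which is bad with probability $p$, independently of the others. A test applied to a pool of objects is positive if and only if the pool contains a bad one. A group testing (GT) scheme has to classify the whole batch. If it makes $T$ tests, its cost is
$$t(N,p)=\frac{\mathrm E\,T}{N}.$$

Čižikovienė and Skorniakov [3] located the optimal batch sizes of the modified Dorfman and Sterrett schemes, confirming conjectures of Malinovsky and Albert [9]. As $p\to0$, the two optimal costs are asymptotic to $2\sqrt p$ and $\sqrt{2p}$.

This comparison leaves out one resource. The Dorfman scheme needs two portions of each specimen, whereas the Sterrett scheme may need $N$. It is therefore natural to ask whether Sterrett's saving is available with two portions and, if not, exactly how much a third portion is worth.

With two portions, no saving is possible. With three, the standard designs cost about $3p^{2/3}$ tests per object. Sterrett's idea lowers the constant to $12^{1/3}$, and no nested scheme does better. The true optimum, about $1.85$, is approached by placing fresh specimens in the pools that retest old ones. The main work is to show that no adaptive scheme improves on this.

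Section 2 describes the schemes, reviews earlier work and states the results. Section 3 contains concluding remarks, and Appendix A contains the proofs.

## 2 Background and results

### 2.1 Notions and assumptions

Throughout, $p\in(0,1)$ is known and $q=1-p$. A *configuration* is a possible set of bad objects. An object is *classified* once the outcomes determine its status.

An *$r$-scheme* chooses pools adaptively and, on each of the $2^N$ configurations, classifies all objects while placing none in more than $r$ tests. Randomisation does not help, since the random choices can be fixed at their best values. Let $t_r(N,p)$ be the least cost of an $r$-scheme, and put $t_r(p)=\inf_N t_r(N,p)$.

Following Sobel and Groll [11], we call a scheme *nested* if it tests only unclassified objects and, after a positive test, keeps testing subsets of the latest positive pool until a bad object is identified.

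### 2.2 The schemes

*Schemes $\mathrm D_0$ and D.* Dorfman's scheme $\mathrm D_0$ [5] tests the batch and, if the outcome is positive, tests every object. The modified scheme D [11] omits the last test when its outcome can be inferred. Both are 2-schemes, and
$$t^{(D)}(N,p)=1-q^N+\frac{1-pq^{N-1}}N .$$

*Scheme S.* Sterrett [12] stops individual testing at the first bad object and starts again on the remainder. Once a positive outcome has been explained, the other members of the pool are no longer suspects.

*Scheme R.* The following relay scheme applies this principle with three portions. Pools are arranged in rounds. Each object is allotted in advance a *first pool* and, in a later round, a *second pool*. Each round has three parts.

1. Test the pools of the round. Members of negative pools are classified and take no further part.
2. Test individually every object whose second test has just been positive.
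3. For each bad object $y$ so found, move to a *reserve* all objects that still await their second test and whose first pool is one of the two pools of $y$. They are withdrawn from their second pools.

After the last round, apply $\mathrm D_0$ to the reserve in groups of size $\lceil p^{-1/2}\rceil$. Objects enter the reserve after only one test, so R is a 3-scheme.

### 2.3 Previous work and our results

We start from the following fact.

**Theorem 2.1** (Čižikovienė and Skorniakov [3]). *For $p<(3-\sqrt5)/2$, the function $N\mapsto t^{(D)}(N,p)$ is minimised at some $N^{(D)}_{opt}\in\{\lfloor p^{-1/2}\rfloor,\lfloor p^{-1/2}\rfloor+1\}$.*

Three-stage hierarchical testing (see Li [8]) gives $t_3(p)\le(3+o(1))p^{2/3}$. So does the double pooling of Broder and Kumar [2], analysed by Aldridge [1].

A cap of $r$ tests per object was studied by Gandikota et al. [6] in the model with a known number $k=o(N)$ of bad objects. For adaptive testing in that model, Tan and Scarlett [13] and Gebhard et al. [7] showed that about $rk(N/k)^{1/r}$ tests suffice and that about $1/e$ of this number is necessary. For $r=3$, these bounds correspond to the constants $3$ and $3/e$.

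As far as we recall, such a cap was already raised for nested procedures in [11]. Our first proposition is elementary and may well be folklore.

**Proposition 2.1.** *For every $p$, we have $t_2(p)=\inf_N t^{(D)}(N,p)$. In particular, for $p<(3-\sqrt5)/2$, scheme D with batch size $N^{(D)}_{opt}$ is optimal among all 2-schemes.*

Call a triple $(F,H,S)$ of nonnegative, finitely valued random variables *admissible* if $\mathrm EH>0$ and
$$\mathrm E\big[H\mathbf 1\{S\le z\}\big]\le \mathrm E\min(F,z)\qquad\text{for all }z\ge0. \tag{2.1}$$
Taking the infimum over admissible triples, define
$$\Gamma(F,H,S)=\frac{\mathrm E[(F+H)HS]}{(\mathrm EH)^3},\qquad A=\inf\Gamma,\qquad c=3\left(\frac A4\right)^{1/3}. \tag{2.2}$$

Informally, the triple describes a random pool. The variables $F$ and $H$ are the chances of a bad object among its first-time and second-time members. The quantity $S/p$ counts the suspects left in the pool from which a second-time member came. The pool then causes about $(F+H)HS/p$ individual tests on average.

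The next proposition is our main result.

**Proposition 2.2.** *As $p\to0$, the following hold.*

*(a) Uniformly in $N$, $\;t_3(N,p)\ge(c-o(1))p^{2/3}$.*

*(b) If $Np\to\infty$, then scheme R with a suitable allotment has cost $(c+o(1))p^{2/3}$.*

*Consequently, $\lim_{p\to0}p^{-2/3}t_3(p)=c$. Moreover,*
$$1.8497<c<1.8516 .$$

Without a cap, nested schemes are known to be nearly, though not exactly, optimal (Sobel [10]; see also [9]). With three portions they lose a constant factor, and so do small batches.

**Proposition 2.3.** *Fix $r\ge3$ and let $b_r=(2\cdot r!)^{1/r}$. As $p\to0$, the following hold.*

*(a) Uniformly in $N$, $\;t_r(N,p)\ge(b_r-o(1))\,q^Np^{1-1/r}$.*

*(b) Uniformly in $N$, every nested $r$-scheme has cost at least $(b_r-o(1))p^{1-1/r}$.*

*(c) Some nested $r$-scheme with $N\sim(r/b_r)p^{1/r-1}$ has cost $(b_r+o(1))p^{1-1/r}$.*

At $r=2$, the formulae in (c) reduce to the batch size $p^{-1/2}$ and the cost $2\sqrt p$ of scheme D.

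Three ingredients of the proofs have familiar relatives. The decreasing blocks in Proposition 2.3(c) come from the egg-dropping puzzle. The staggered rounds of scheme R resemble spatial coupling [4]. Our masked objects are a variant of the hidden items in [1].

## 3 Concluding remarks

The limit $\sqrt2$ in [3] now has two counterparts for three portions. As $p\to0$, hierarchical testing and double pooling cost $3/c\approx1.62$ times the optimum. The best nested schemes cost $12^{1/3}/c\approx1.24$ times the optimum.

The role of the batch size also changes. With two portions, an optimal batch rarely contains a bad object when $p$ is small. With three, Proposition 2.3(a) shows that such batches cannot be asymptotically optimal. On the other hand, our construction reaches any constant above $c$ in a number of stages that depends on neither $p$ nor $N$.

Propositions 2.2 and 2.3 are asymptotic. Our bound for the reserve alone has relative order $p^{1/6}$, so we make no claim about savings at moderate prevalence.

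We have not found a closed form for $c$, nor the constant when $Np$ has a finite positive limit. We also do not determine the unrestricted constant for $r\ge4$. When $r=3$, the compulsory individual tests reveal whether a positive outcome came from the old members of a pool. Our lower bound is sharp for this reason, which fails for larger $r$.

## Appendix A. Proofs

Known good objects can be deleted from pools, and tests containing a known bad object can be omitted. In all lower bounds, we therefore assume that only unclassified objects are tested.

**Lemma A.1.** *In such an $r$-scheme, every object is tested, every good object belongs to a negative test, and the $r$-th test of any object is individual.*

*Proof.* If either of the first two claims failed, changing the status of the object would change no outcome.

For the third, consider the moment before the $r$-th test of $x$. Let $X$ be the set of objects that have been in no negative test. Every configuration consistent with the outcomes is a subset of $X$, and one of them omits $x$. Hence both $X$ and $X\setminus\{x\}$ are consistent. If the test had another member, it would be positive on both. No later test contains $x$, so the two would never be distinguished. ∎

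### Proof of Proposition 2.1

By Lemma A.1, each test is either a pool of untested objects or an individual retest. Consider a pool of $n$ untested objects, and condition on the past and on all statuses outside it.

If the pool is positive and a member is not retested, that member is its only bad object. Otherwise, its status could be changed unnoticed. Furthermore, this saving occurs for at most one of the $n$ patterns with a single bad member. Indeed, the runs in which only $x$ is bad and only $y$ is bad agree until one of $x,y$ is retested, and this must happen.

The pool and its retests thus take at least
$$1+n(1-q^n)-pq^{n-1}=n\,t^{(D)}(n,p)$$
tests on average. The sizes of these pools add up to $N$, so $t_2(N,p)\ge\inf_nt^{(D)}(n,p)$. The reverse inequality for $t_2(p)$ holds because D is a 2-scheme. ∎

### Proof of Proposition 2.2

Step 2 proves (b), Steps 3–5 prove (a), and Step 6 gives the numerical bounds.

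*Step 1: normalising a triple.* Taking $z=0$ in (2.1) shows that $\Gamma>0$. Letting $z\to\infty$ gives $\mathrm EH\le\mathrm EF$. Choose $z_0$ with $\mathrm E\min(F,z_0)=\mathrm EH$. Replacing $F$ by $\min(F,z_0)$ preserves (2.1) and does not increase $\Gamma$. Multiplying all three variables by a positive constant preserves both (2.1) and $\Gamma$. Hence, in (2.2), we may assume that $\mathrm EF=\mathrm EH=1$.

Let such a triple take the values $(F_i,H_i,S_i)$ with probabilities $w_i>0$. Introduce random indices $I,J$ with
$$\mathrm P(I=i)=w_iF_i,\qquad \mathrm P(J=j)=w_jH_j,$$
and, given $I$, let $Z$ be uniform on $(0,F_I)$. Condition (2.1) says that $\mathrm P(S_J\le z)\le\mathrm P(Z\le z)$. We can therefore couple $(I,Z)$ and $J$ so that
$$Z\le S_J. \tag{A.1}$$

*Step 2: the upper bound.* Fix a normalised triple and an integer $K\ge1$. Implied constants in this step may depend on both. Put
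$$C=\max_i(F_i+H_i),\qquad \lambda=\left(\frac p{2\Gamma}\right)^{1/3},\qquad n_i=\left\lceil\frac{w_iNp}{\lambda K^2}\right\rceil .$$
Use $K^2+K$ rounds, each with $n_i$ pools of type $i$ for every $i$. The total number of pools is $(1+1/K)Np/\lambda+O(1)$.

Each object independently draws a copy of $(I,Z,J)$ and an independent *due round* $U$, uniform on $\{K+1,\dots,K^2+K\}$. Its *rank* $\rho=\lceil KZ/F_I\rceil$ is uniform on $\{1,\dots,K\}$ given $I$. Its first pool is chosen uniformly among those of type $I$ in round $U-K-1+\rho$. Its second pool is chosen uniformly among those of type $J$ in round $U$. Among objects with the same first pool, a smaller rank thus means a later due round.

Fix an object and a pool of type $i$. We use three bounds.

- The object is bad, has this first pool and has a prescribed rank with probability at most $\lambda F_i/(KN)$.
- It is bad and has this second pool with probability at most $\lambda H_i/N$.
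- It is bad and is allotted two prescribed distinct pools with probability at most $p/\min_jn_j^2=O(\lambda^2/(N^2p))$.

Condition on the choices of a good object $x$. Suppose that $x$ is tested individually during the rounds. Then its first pool was allotted a bad object $y$ that was not found before the due round of $x$. Its second pool was also allotted a bad object $y'$. We apply the union bound in three cases.

1. If $y=y'$, the probability is $O(\lambda^2/(Np))$.
2. Suppose that $y\ne y'$ and $y$ is due no earlier than $x$. Then $y$ has the same first pool as $x$ and rank at most $\rho$. By (A.1), the probability is at most
$$\frac{\lambda F_I\rho}{K}\cdot\lambda(F_J+H_J)\le\lambda^2\Big(S_J+\frac CK\Big)(F_J+H_J).$$
The mean of the right side is at most $\lambda^2(\Gamma+C^2/K)$.
3. Suppose that $y\ne y'$ and $y$ is due earlier than $x$. Then $y$ was moved to the reserve, so its first pool was allotted another bad object $y''$. The probability is at most $(C\lambda)^3$ for $y''\ne y'$, and is $O(\lambda^2/(Np))$ for $y''=y'$.

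Bad objects account for at most $Np$ further individual tests on average.

An object enters the reserve only if its first pool was allotted a bad object other than itself. On average, the reserve therefore contains at most $NC\lambda$ objects and at most $NpC\lambda$ bad ones. Applying $\mathrm D_0$ to it takes $O(N\lambda\sqrt p+1)$ tests on average.

Since $Np\to\infty$, these estimates give
$$\frac{\mathrm ET}{N}\le\Big(1+\frac1K\Big)\frac p\lambda+\lambda^2\Big(\Gamma+\frac{C^2}K\Big)+o(p^{2/3}).$$
Here $p/\lambda+\lambda^2\Gamma=3(\Gamma/4)^{1/3}p^{2/3}$. Some fixed allotment does at least as well as the random one. Divide by $p^{2/3}$, take the upper limit, and then let $K\to\infty$ and $\Gamma\to A$. This proves the upper bound in (b).

*Step 3: few objects are masked.* Now fix an arbitrary 3-scheme. Since $c<3$ by Step 6, we may assume that
$$\mathrm ET\le3Np^{2/3}. \tag{A.2}$$
In Steps 3–5, $p$ is small and all implied constants are absolute.

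Call $x$ *masked* if its first test contains a bad object other than $x$. This event does not depend on the status of $x$. If $B$ is the expected number of masked objects, then the expected numbers of masked good and masked bad objects are $qB$ and $pB$.

Every masked good object has a second test. Those with a positive second test need an individual third one, so there are at most $T$ of them. To count the others, let $a_\tau$ be the number of members of a negative test $\tau$ for which $\tau$ is the second test.

Make one of these $a_\tau$ objects bad. Its first test was already positive, so the run before $\tau$ is unchanged. The test $\tau$ becomes positive, and the other $a_\tau-1$ objects now need third tests. The change multiplies the probability of the configuration by $p/q$. It can be undone from the new configuration and $\tau$, because $\tau$ now has exactly one bad member. Each object has at most one second test, so
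$$\frac pq\,\mathrm E\sum_{\tau\text{ negative}}a_\tau(a_\tau-1)\le\mathrm ET .$$
Every integer $a\ge0$ satisfies $a\le1+p^{-1/2}+p^{1/2}a(a-1)$. It follows that $qB\le(2+2p^{-1/2})\mathrm ET$. By (A.2),
$$B=O(Np^{1/6}). \tag{A.3}$$

*Step 4: decomposition into cells.* Call a test *main* unless it is the third test of some object. Let $M$ be the expected number of main tests. From now on, sums over $\tau$ run over main tests.

Introduce an observer who receives the following information after each main test.

- The observer learns the statuses of all second-time members.
- If the test has exactly one bad member, and this is a first-time member, the observer is told just that. The first-time members then form a new *cell*.
- In every other case, the observer learns the statuses of all first-time members as well.

A member leaves its cell when its second test reveals it to the observer as good. A cell is *closed* when its bad member is revealed in this way. The other members are then known to the observer to be good.

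The observer can reconstruct the run of the scheme, including the outcomes of third tests. By induction over the tests, the conditional law given the observer's information has the following form:

> Untested objects are independently bad with probability $p$. Each open cell has exactly one bad member, uniformly distributed and independent of everything outside the cell. All other statuses are known.

Indeed, revealing part of a cell either closes it or leaves its bad member uniform on the rest. Once the second-time members are revealed, the remaining information concerns only the previously untested members of the pool.

Condition on the observer's information just before $\tau$. Let $f_\tau$ be the probability that $\tau$ creates a cell. Let $L_\tau$ be the set of members of $\tau$ lying in open cells, and put $l_\tau=|L_\tau|$. For $x\in L_\tau$, let $m_\tau(x)$ be the current size of its cell. The expected number of cells closed by $\tau$ is
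$$h_\tau=\sum_{x\in L_\tau}\frac1{m_\tau(x)} .$$

By independence of the cells, $L_\tau$ contains a bad object with probability at least $1-e^{-h_\tau}$. This event is disjoint from the creation of a cell. Either event makes $\tau$ positive, and then every good member of $L_\tau$ needs a third test. Hence
$$\mathrm ET+Np\ge M+\mathrm E\sum_\tau l_\tau\big(f_\tau+1-e^{-h_\tau}\big). \tag{A.4}$$

Next, suppose that $l<m$ members of a cell of size $m$ are tested. The cell stays open with probability $(m-l)/m$, and its size is then $m-l$. If all members are tested, it closes. Thus the reciprocal of its size, set to zero on closing, is a nonnegative supermartingale.

By the maximal inequality, a cell created with size $m$ is ever open with size at most $y$ with probability at most $\min(1,y/m)$. Also, a test with $m$ first-time members has $f_\tau\le pm$. Therefore, for every $y\ge0$,
$$\mathrm E\,\#\{\text{cells that are ever open with size}\le y\}\le\mathrm E\sum_\tau\min(f_\tau,py). \tag{A.5}$$
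Counting only the cells that are closed from such a size gives
$$\mathrm E\sum_\tau\sum_{x\in L_\tau}\frac{\mathbf 1\{m_\tau(x)\le y\}}{m_\tau(x)}\le\mathrm E\sum_\tau\min(f_\tau,py). \tag{A.6}$$

Cells correspond exactly to unmasked bad objects, so their expected number is $p(N-B)$. A cell still open at the end has size one, because the configuration is then determined. By (A.5), there are at most $pM$ such cells on average. With (A.2) and (A.3), this yields
$$\mathrm E\sum_\tau h_\tau\ge Np\big(1-O(p^{1/6})\big). \tag{A.7}$$

*Step 5: extracting an admissible triple.* Put $\varepsilon=p^{1/6}$. Call $\tau$ *light* if $h_\tau\le\varepsilon$, and *heavy* otherwise. Since $1-e^{-\varepsilon}\ge\varepsilon/2$, relations (A.2) and (A.4) give
$$\mathrm E\sum_{\tau\text{ heavy}}l_\tau\le8Np^{1/2}.$$
Split the sum defining $h_\tau$ according to whether $m_\tau(x)\le y$, where $y=p^{-7/12}$. By (A.6),
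$$\mathrm E\sum_{\tau\text{ heavy}}h_\tau\le pyM+\frac{8Np^{1/2}}y\le11Np^{13/12}.$$
Together with (A.7), this gives
$$Q:=\mathrm E\sum_{\tau\text{ light}}h_\tau\ge Np\big(1-O(p^{1/12})\big).$$

Now choose a main test at random. More precisely, consider all histories of the observer that end just before a main test, and select each with its probability divided by $M$. These weights sum to one.

Set $F=f_\tau$. If $\tau$ is light and $l_\tau\ge1$, choose $x$ uniformly from $L_\tau$ and set
$$H=\frac{l_\tau}{m_\tau(x)},\qquad S=p\,m_\tau(x).$$
Otherwise, set $H=S=0$.

This triple is finitely valued, and (A.6) with $y=z/p$ gives (2.1). On a light test, $HS=pl_\tau$, and the average of $H$ over $x$ is $h_\tau$. Consequently,
$$\mathrm EH=\frac QM,\qquad \mathrm E[(F+H)HS]=\frac pM\,\mathrm E\sum_{\tau\text{ light}}l_\tau(f_\tau+h_\tau).$$
On light tests, $1-e^{-h_\tau}\ge(1-\varepsilon)h_\tau$. Using (A.4), the definition of $A$ and the arithmetic–geometric mean inequality, we obtain
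$$\mathrm ET+Np\ge M+(1-\varepsilon)\frac{AQ^3}{pM^2}\ge3Q\left(\frac{(1-\varepsilon)A}{4p}\right)^{1/3}\ge cNp^{2/3}\big(1-O(p^{1/12})\big).$$
This proves (a).

*Step 6: bracketing the constant.* For the lower bound, put $a=27/20$ and
$$g(s)=as+\tfrac65\sqrt{s(1-s/3)},\qquad 0\le s\le a.$$
This function is increasing and concave. Expanding the squares verifies that
$$(f+h)hs-hg(s)+\tfrac9{25}+\tfrac34(f-a)^2=\tfrac34\big(f-a+\tfrac23hs\big)^2+\Big(h\sqrt{s(1-s/3)}-\tfrac35\Big)^2 .$$
Extend $g$ by $g(s)=g(a)$ for $s>a$. Applying the identity to $\min(f,a)$ and $\min(s,a)$ shows that, for all $f,h,s\ge0$,
$$(f+h)hs\ge hg(s)-\tfrac9{25}-\tfrac34(a-f)_+^2 .$$

For a normalised triple, (A.1) gives
$$\mathrm E[Hg(S)]=\mathrm Eg(S_J)\ge\mathrm Eg(Z)=\mathrm E\int_0^Fg(s)\,ds.$$
Hence $\Gamma\ge\mathrm E\Phi(F)-\frac9{25}$, where
$$\Phi(f)=\int_0^fg(s)\,ds-\tfrac34(a-f)_+^2 .$$
The derivative $\Phi'$ is concave on $[0,a]$ and constant on $[a,\infty)$. Also,
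$$\Phi'(1)=1.875+1.2\sqrt{2/3}<2.855<1.8225+1.2\sqrt{0.7425}=\Phi'(a).$$
Therefore $\Phi'\le\Phi'(1)$ on $[0,1]$ and $\Phi'\ge\Phi'(1)$ on $[1,\infty)$. So $\Phi$ lies above its tangent at $1$. Since $\mathrm EF=1$,
$$A\ge\Phi(1)-\frac9{25}=0.223125+\frac65\cdot\frac{9\arccos(1/3)-2\sqrt2}{8\sqrt3}>0.9376 .$$

For the upper bound, let $F$ take the values $F_1=1.21$ and $F_2=1$ with probabilities $w_1=1/3$ and $w_2=2/3$. The measure $\mu(ds)=\mathrm P(F>s)\,ds$ on $(0,\infty)$ has mass $1.07$ and satisfies $\mu((0,z])=\mathrm E\min(F,z)$. Let $\mu_1$ and $\mu_2$ be its restrictions to $(0,0.49]$ and $(0.49,1.21]$.

Round $s$ up to a multiple of $\delta>0$. This turns $\mu_i$ into finitely many masses $\mu_{ij}$ at points $s_j>0$. Put $\sigma_i=\sum_j\mu_{ij}\sqrt{s_j}$, and let
$$(F,H,S)=\Big(F_i,\ \frac{\sigma_i}{w_i\sqrt{s_j}},\ s_j\Big)\quad\text{with probability}\quad\frac{w_i\mu_{ij}\sqrt{s_j}}{\sigma_i}.$$
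The law of $F$ is as prescribed, and each atom contributes $\mu_{ij}$ to $\mathrm EH$. Since we rounded upwards, (2.1) holds. Letting $\delta\to0$ gives
$$1.07^3A\le\sum_{i=1}^2\left[F_i\int s\,d\mu_i+\frac1{w_i}\Big(\int\sqrt s\,d\mu_i\Big)^2\right].$$
The right side equals
$$1.21\cdot0.12005+0.4573+3\Big(\frac{0.686}3\Big)^2+\frac32\Big(\frac{4.604}9\Big)^2<1.152 .$$
Thus $0.9376<A<0.9404$. Since $c^3=27A/4$, it follows that $1.8497<c<1.8516$. ∎

### Proof of Proposition 2.3

*Step 1: counting outcome words.* Starting just after a given positive test, record the subsequent outcomes as a binary word $w$, with ones for positive tests. Stop as soon as $w$ contains $r-2$ ones or a new bad object is identified. Call $w$ *long* if it has $r-2$ ones, and *short* otherwise.

There are at most $\binom{k-1}{r-3}$ long words of length $k$. No stopped word is a proper prefix of another, so a short word is determined by the positions of its ones. Hence there are $O(V^{r-3})$ short words of length at most $V$. As $V\to\infty$,
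$$\frac14\sum_{w\text{ long}}(V-|w|)_+^2+\sum_{w\text{ short}}(V-|w|)_+\le(1+o(1))\frac{V^r}{2\cdot r!}. \tag{A.8}$$
In Steps 2 and 3, take $V=bp^{-1/r}$ for an arbitrary fixed $b\in(0,b_r)$. The right side of (A.8) is then $((b/b_r)^r+o(1))/p$.

*Step 2: proof of (a).* On the empty configuration, the scheme makes $T_0$ tests, and these cover the batch. Let $T_x$ be the number of tests on the configuration $\{x\}$. Group the objects $x$ by the first of those $T_0$ tests that contains $x$, and by the word that follows it on $\{x\}$.

A group with a short word $w$ has one member, and $T_x\ge|w|$ for that member.

Suppose that a group with a long word $w$ has $L$ members. All of them belong to the same $r-1$ positive tests and, so far, to no negative one. On $\{x\}$, Lemma A.1 forces individual tests of the other $L-1$ members. Thus $T_x\ge|w|+L$.

Since $L(V-|w|-L)_+\le(V-|w|)_+^2/4$, relation (A.8) gives $p\sum_x(V-T_x)_+\le T_0$ for small $p$. Therefore
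$$\mathrm ET\ge q^N\Big(T_0+p\sum_xT_x\Big)\ge q^NNpV ,$$
which proves (a).

*Step 3: proof of (b).* Divide the run of a nested scheme into *episodes*. An episode consists of one test and, if that test is positive, the word that follows it.

If the word is long, all members of its last pool have had at least $r-1$ tests. Reveal their statuses to an observer, and charge the episode for the individual test that each good member still needs. Ignore all later tests of these objects when forming episodes. Those tests are individual by Lemma A.1.

At the end of an episode, each of its positive pools contains an object known to the observer to be bad. Hence every episode starts on objects that, for the observer, are independently bad with probability $p$.

Credit an episode with $V-1$ for each bad object it reveals. Subtract its own tests and the extra charge. The first test contributes $-1$ to this balance. A short word $w$ identifies one specific object, so it has probability at most $p$. Its expected contribution is at most $p(V-|w|)_+$.

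A long word whose last pool has size $L$ has probability at most $pL$. Given this word, the pool is conditioned only on containing a bad object. Its expected number of bad objects is therefore at most $1+pL$. The expected contribution of the word is at most
$$pL\big(V(1+pL)-|w|-L\big)_+\le\frac{p\,(V-|w|)_+^2}{4(1-pV)} .$$

Since $pV\to0$, relation (A.8) shows that every episode has a nonpositive conditional expected balance for small $p$. Each bad object is credited exactly once, and no test is charged twice. Summing over episodes gives $\mathrm ET\ge(V-1)Np$, which proves (b).

*Step 4: proof of (c).* We show by induction on $r\ge2$ that, for some $N_r\sim(r/b_r)p^{1/r-1}$, a nested $r$-scheme classifies any batch of at most $N_r$ objects in at most $r+o(1)$ expected tests. Tests whose outcome is already known are skipped. For $r=2$, use scheme D.

For $r\ge3$, put $V=\lceil b_rp^{-1/r}\rceil$. Take one block for each sequence $1\le k_1<\dots<k_{r-2}<V$, with capacity $L=\lceil(V-k_{r-2})/2\rceil$. Summing over blocks gives
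$$N_r:=\sum L\sim\frac{V^{r-1}}{2(r-1)!}\sim\frac r{pV},\qquad \sum L^2\sim\frac{V^r}{2\cdot r!}\sim\frac1p .$$

Place the objects in the blocks and test the whole batch. If it is positive, test the unions of blocks with $k_1=1,2,\dots$ until one is positive. Within that union, do the same with $k_2=k_1+1,k_1+2,\dots$, and so on. This finds the lexicographically first block containing a bad object in at most $k_{r-2}$ further tests. Test the members of that block individually.

The objects in later blocks are still independently bad with probability $p$. Consider those whose block first differs from the found one in coordinate $j$, where $1\le j\le r-2$. They have at least $s=r-j$ tests left, and there are $O(V^s)$ of them. Split them into batches of at most $N_s$ objects. By induction, they can be classified in
$$O\big(1+V^sp^{1-1/s}\big)=O\big(1+V(Vp^{1/s})^{s-1}\big)=o(V)$$
expected tests, because $2\le s<r$.

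A given block is the found one with probability at most $pL$, and $k_{r-2}+L\le V-L+1$. Hence
$$\mathrm ET\le1+\sum pL\big(V-L+o(V)\big)=1+r-1+o(1).$$
This completes the induction. Dividing by $N_r$ and using (b) proves (c). ∎
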